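# How Much Can Geometric Differential Privacy Gain? Tight Sample-Size Bounds for Density-Dependent Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Zhou, Wu and Jin proposed *geometric differential privacy* for video recommendation, in which users in denser context subspaces receive larger privacy budgets. We determine how much data such a rule can save. We consider a fixed partition into subspaces and a Poisson number of i.i.d. users, processed in one batch. A record consists of a subspace and one of $B$ labels, such as a click. A user whose subspace holds $k$ users has budget $\varepsilon k^\beta$, where $B$, $\varepsilon\le1$ and $0<\beta<1$ are fixed. If $B\ge2$, every such mechanism on $n$ users can be simulated, within any fixed total variation distance, under ordinary $\varepsilon$-differential privacy with $O(n^2/(\ln n)^{1/\beta})$ users. Some task needs that many. If $B=1$, the tight bound is $\Theta(n^{1+\beta})$, and it falls to $n\exp(\Theta((\ln n)^{\beta/(1+\beta)}))$ under $(\varepsilon,n^{-3})$-differential privacy. For maximizing a bounded reward to fixed accuracy, and small $\delta>0$, the largest saving over $(\varepsilon,\delta)$-differential privacy is a factor of order $(\ln(1/\delta))^{\beta/(1+\beta)}$ for all large $n$. We also give bounds for arbitrary nondecreasing budgets.

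**Index Terms**—Geometric differential privacy, outlier privacy, recommendation, sample complexity, lower bounds.

## I. Introduction

User contexts in social media are unevenly spread: some regions of the context space hold many users and most hold few. The recommender of Zhou *et al.* [1] exploits this by relaxing privacy in the dense regions. It splits a level-$l$ subspace after $Am^{pl}$ arrivals and gives it the budget $\varepsilon_0m^{\alpha l}$. The budget therefore grows like the power $\beta=\alpha/p$ of the number of users that a subspace can hold. Theorem 6 of [1] compares the regret bounds of one algorithm with and without this rule.

Such a comparison leaves two questions open. First, a better mechanism might extract much more from the same budgets. Second, a better uniformly private mechanism might make the relaxation unnecessary. The generic answer is weak. The largest budget among $n$ users is $\varepsilon n^\beta$, and reducing it to $\varepsilon$ by subsampling costs a factor of about $\exp(\varepsilon n^\beta)$ in data.

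In this paper we answer both questions for all statistical tasks at once. We ask how many users a uniformly private mechanism needs in order to do whatever a geometrically private mechanism does with $n$ users. Since [1] gives no formal definition of the geometric guarantee, we supply one, with the partition held fixed. Our results concern sample size for a batch of i.i.d. users of Poisson size. They are not regret bounds for adaptive interaction.

**Table I.** Users needed under $(\varepsilon,\delta)$-differential privacy to match $n$ users under the budget $\varepsilon k^\beta$. Here $B$, $\varepsilon\in(0,1]$ and $\beta\in(0,1)$ are fixed, and $\kappa=(\varepsilon/(1+\beta))^{1/(1+\beta)}$.

| Tasks | $\delta=0$ | $\delta=n^{-a}$, fixed $a\ge3$ |
|---|---|---|
| All tasks, $B\ge2$ | $\Theta\big(n^2/(\ln n)^{1/\beta}\big)$ | $\Theta\big(n^2/(\ln n)^{1/\beta}\big)$ |
| All tasks, $B=1$ | $\Theta(n^{1+\beta})$ | $n\exp\big((\kappa+o(1))(\ln n)^{\beta/(1+\beta)}\big)$ |
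| Reward maximization, fixed accuracy | $\Theta(n^{1+\beta})$ | $\Theta\big(n(\ln n)^{\beta/(1+\beta)}\big)$ |

Our contributions are as follows.

- We give a black-box conversion from any density-dependent mechanism to a uniformly private one with nearly the same output law (Theorems 1 and 2). It calls the mechanism once and allows $\delta=0$. Its cost does not depend on the number of subspaces.
- We give a cheaper conversion for reward maximization (Theorem 3). For fixed accuracy and fixed small $\delta>0$, it shows that the gain of geometric budgets stays bounded as the data grow.
- We construct tasks that match both conversions (Theorems 4 and 5), which proves Table I. A single private click per user raises the largest gain from $n^{o(1)}$ to $n^{1-o(1)}$ when $\delta=n^{-3}$.
- For any nondecreasing budget, we identify a quantity $G$ that equals the gain up to logarithmic factors. This holds for fixed $\varepsilon$ and small $\delta>0$, provided that $G$ exceeds a constant multiple of $\ln n$ (for $B=1$) or of $B$ (for $B\ge2$).

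Section II discusses earlier work, Section III recalls the tools, and Section IV formulates the problem. Sections V and VI present the two conversions. Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Work

The closest work is the *outlier privacy* of Lui and Pass [2]. There, a user's budget is a function of the number of records that the mechanism treats as identical to hers. Its pure version is our case $B=1$. Lui and Pass construct histogram mechanisms and show that their weakest budget implies a distributional form of differential privacy.

Gehrke *et al.* [3] and Li *et al.* [4] show that crowd-blending and safe $k$-anonymization become $(\varepsilon,\delta)$-differentially private after subsampling. In these results $\delta$ is positive and tied to the crowd size and the sampling rate. The members of a crowd must also be interchangeable, or nearly so. This fails in [1], where density is measured on contexts and users in one subspace may click differently.

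Fitzsimons [5] proves tight rates in the opposite regime, where counts are released under budgets that shrink with group size. We know of no earlier matching bounds, over all tasks, on the gain from growing budgets.

Our proofs borrow several ideas:

- amplification by subsampling [6], and the comparison of neighboring binomial laws [3], [4];
- noisy thresholds for discovering frequent items [7];
- sampling from a noisy histogram, and the hardness of privately producing a typical record [8];
- obtaining a prior by running a private learner on artificial data [9].

The new step in the first conversion is a threshold that grows with the cumulative budget of a crowd. A crowd that could expose a user is then released so rarely that its whole budget is cancelled, which is what permits $\delta=0$.

## III. Backgrounds

### A. Differential Privacy

A dataset is a finite multiset of records. We write $D+z$ for $D$ with one more copy of $z$.

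**Definition 1** (Differential privacy [10]). *A mechanism $M$ is $(\varepsilon,\delta)$-differentially private (DP) if, for all $D$, $z$ and events $S$,*
$$\mathbb P[M(D+z)\in S]\le e^{\varepsilon}\,\mathbb P[M(D)\in S]+\delta,$$
*and the same holds with $D$ and $D+z$ exchanged.*

Throughout, $0<\varepsilon\le1$. Applying the definition $j$ times gives
$$\mathbb P[M(D+jz)\in S]\le e^{j\varepsilon}\big(\mathbb P[M(D)\in S]+\delta\min\{j,1/\varepsilon\}\big).\tag{1}$$

### B. Two Mechanisms

The discrete Laplace law $\mathrm{Lap}_\eta$ on $\mathbb Z$ has masses proportional to $e^{-\eta|x|}$. A shift by one changes each mass by a factor of at most $e^\eta$. If $\xi\sim\mathrm{Lap}_\eta$, then $\mathbb E|\xi|\le1/\eta$ and $\mathbb P[\xi\ge t]\le e^{-\eta t}$ for all real $t$.

We use the exponential mechanism [11] in its monotone form.

**Lemma 1.** *Let an output be drawn from a fixed base measure reweighted by positive weights. If every weight is multiplied by a factor in $[1,e^x]$, then every output probability changes by a factor in $[e^{-x},e^x]$.*

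*Proof.* The numerator and the normalizer both grow by factors in $[1,e^x]$. ∎

## IV. Problem Formulation

### A. System Model

The context space is partitioned into a finite set $\mathcal C$ of subspaces, which may be arbitrarily large. A record is a pair $z=(C,y)\in\mathcal C\times[B]$. The label $y$ contains everything else that the mechanism sees, for example the video shown and the click.

Records are drawn independently from an unknown law $P$. A *sample of $n$ users*, written $D_n$, has a Poisson number of records with mean $n$. The multiplicities of the records are thus independent Poisson variables with means $nP(z)$. We take $n$ to be a positive integer.

### B. Adversary Model

The adversary sees the output and may know all records but one. A *profile* is a nondecreasing function $\varphi:\{1,2,\dots\}\to[0,\infty]$ with $\varphi(1)<\infty$. Put $\Phi(k)=\sum_{j\le k}\varphi(j)$.

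**Definition 2** (Density-dependent privacy). *A mechanism is $\varphi$-private if, for all $D$ and $z$, it satisfies the inequalities of Definition 1 with parameters $(\varphi(k),0)$, where $k$ is the number of records of $D+z$ in the subspace of $z$. An infinite budget imposes no constraint.*

The *geometric profile* is $\varphi(k)=\varepsilon k^\beta$. For any profile, adding $j$ records to an empty subspace changes output probabilities by a factor of at most $e^{\Phi(j)}$.

### C. Performance Metric

A *task* specifies a set $\mathcal C$, a family of laws $P$, and a set of correct outputs for each $P$. A mechanism solves the task with confidence $c$ if, for every $P$ in the family, it is correct with probability at least $c$.

**Definition 3** (Equivalent sample size). *$N^*(n)$ is the infimum of those $N$ with the following property: every task that a $\varphi$-private mechanism solves from $n$ users with confidence $0.9$ is solved by an $(\varepsilon,\delta)$-DP mechanism from $N$ users with confidence $0.7$. The gain of $\varphi$ is $N^*(n)/n$.*

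In a *reward task*, an output $h$ earns a known reward $u(h,z)\in[0,1]$ on record $z$. Its value is $V_P(h)=\mathbb E_{z\sim P}\,u(h,z)$, and it is correct if $V_P(h)$ reaches a target $v_P$. For example, let $h$ be a recommendation policy from any class, and let the logged videos be uniformly random. If $u(h,z)$ indicates that the user was shown $h(C)$ and clicked, then $V_P(h)$ is proportional to the click rate of $h$.

We define $N^*_\theta(n)$ like $N^*(n)$, except that only reward tasks are considered and the DP mechanism need only reach $v_P-\theta$.

## V. Simulating Density-Dependent Privacy by Uniform Privacy

### A. Algorithm Description

Fix a $\varphi$-private mechanism $M$, an error $\gamma\in(0,1)$, and an integer cutoff $K\ge1$. With $\ln(1/0)=\infty$, define
$$R_K=\begin{cases}e^{\Phi(K)/K},&B=1,\\ e^{\varphi(K)},&B\ge2,\end{cases}\qquad \Psi(j)=\min\Big\{\Phi(j),\ln\frac1\delta\Big\},\qquad \psi=1+\max_{1\le j\le3n/\gamma}\frac{\Psi(j)}j .$$
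Let $N$ be any finite number with
$$N\ \ge\ \frac{400\,n}{\gamma\varepsilon}\,\max\Big\{R_K,\ \psi\,n^{1/K},\ \frac{(B-1)n}{K}\Big\}.\tag{2}$$
Set $\rho=n/N$ and $\eta=\varepsilon/4$. All noise variables below are independent with law $\mathrm{Lap}_\eta$.

**Algorithm 1.** Process each subspace independently. Suppose that it holds $c$ records, of which $c_y$ have label $y$.

1. *Thin.* Retain each record with probability $\rho$. Let $J$ be the retained multiset and $j=|J|$.
2. *Pass small crowds.* If $j\le K$, return $J$.
3. *Test large crowds.* If $c+\xi<(j+\Psi(j))/\eta$, return $\emptyset$.
4. *Redraw labels.* If $B=1$, return $J$. Otherwise form a pool with $\max\{0,c_y+\xi_y\}$ records of each label $y$. Return $j$ of them, drawn uniformly without replacement, or $\emptyset$ if the pool is too small.

Finally, run $M$ on the union of the returned multisets.

### B. Algorithm Analysis

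Put $g=2e(9n/\gamma)^{1/K}$. Condition (2) implies
$$\rho R_K\le\frac\eta{12},\qquad \frac{\eta}{2\rho}\ge\psi g,\qquad\text{and, if }B\ge2,\quad\frac{Bn\rho}{\eta K}\le\frac\gamma3.\tag{3}$$

#### 1) Accuracy

**Theorem 1.** *Under (2), for every $P$, the output of Algorithm 1 on $D_N$ is within total variation distance $\gamma$ of $M(D_n)$.*

*Proof.* The thinned dataset has the law of $D_n$. We couple it with the dataset passed to $M$ and bound three failure events.

*Too many records.* By Markov's inequality, more than $3n/\gamma$ records are retained with probability at most $\gamma/3$.

*Rejection in step 3.* Consider a subspace of probability $x/n$. Then $j$ is Poisson with mean $x$, and $r=c-j$ is an independent Poisson variable with mean $x(1-\rho)/\rho$. By (3),
$$\mathbb E e^{-\eta r}=\exp\Big(-x(1-e^{-\eta})\frac{1-\rho}{\rho}\Big)\le e^{-x\eta/(2\rho)}\le e^{-x\psi g}.$$
For $j\le3n/\gamma$ we have $j+\Psi(j)\le\psi j$. Given such a $j$, the rejection probability is therefore at most
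$$\min\{1,\ e^{\psi j}\,\mathbb Ee^{-\eta r}\}\le\min\{1,\ e^{\psi(j-xg)}\}\le e^{j-xg},$$
where the last step uses $\psi\ge1$. Since $(xg)^{j-1}e^{-xg}\le(j-1)!$ and $e/g\le1/2$,
$$\sum_{j>K}\frac{x^j}{j!}\,e^{j-xg}\le x\sum_{j>K}\frac ej\Big(\frac eg\Big)^{j-1}\le e\,x\Big(\frac eg\Big)^K.$$
The values of $x$ sum to $n$ over the subspaces. The total is thus at most $en(e/g)^K\le\gamma/3$.

*A change in step 4, for $B\ge2$.* The pool arises from the $c$ true records by adding or deleting $w\le\sum_y|\xi_y|$ records. Order the union of the true and the added records uniformly at random. Take $J$ to be the first $j$ true records, and take the returned multiset to be the first $j$ pool records. Both have the correct laws.

They agree unless one of the first $j$ positions holds an added or deleted record. This has probability at most $jw/c$. Moreover $\mathbb Ew\le B/\eta$, and
$$\mathbb E[j\mathbf 1_{j>K}\mid c]=c\rho\,\mathbb P[\mathrm{Bin}(c-1,\rho)\ge K]\le c^2\rho^2/K.$$
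Given $c$, the subspace thus fails with probability at most $Bc\rho^2/(\eta K)$. The counts $c$ have total mean $N=n/\rho$, so the total is at most $Bn\rho/(\eta K)\le\gamma/3$. ∎

#### 2) Differential Privacy

**Theorem 2.** *Under (2), Algorithm 1 is $(\varepsilon,\delta)$-DP on all datasets. The case $\delta=0$ is included.*

*Proof.* Fix $D$, $z$ and an event $S$. Let $a$ and $a'$ be the probabilities of $S$ on $D$ and on $D+z$. Suppose that the subspace of $z$ holds $c$ records of $D$.

The other subspaces return the same law on both inputs. Let $f(J)$ be the probability of $S$ when the subspace of $z$ returns $J$, and put $f_0=f(\emptyset)$. By $\varphi$-privacy,
$$f(J+z)\le e^{\varphi(|J|+1)}f(J),\qquad f(J)\le e^{\Phi(|J|)}f_0,\tag{4}$$
whenever the exponents are finite.

Let $b(j)$ be the mass function of $\mathrm{Bin}(c,\rho)$. Let $F_j$ be the probability of $S$ on $D$, given that $j$ of the $c$ records are retained. Then
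$$a=\sum_j b(j)F_j\ \ge\ (1-\rho)^cf_0.\tag{5}$$
For $j>K$, the returned multiset depends on the data only through $j$ and the noisy counts. Adding $z$ shifts at most two of these counts by one. For fixed $j>K$, it therefore changes probabilities by a factor of at most $e^{2\eta}$.

On $D+z$, condition on whether $z$ is retained. This gives
$$a'=(1-\rho)\,\tilde a+\rho\sum_jb(j)F^+_{j+1},\qquad e^{-2\eta}a\le\tilde a\le e^{2\eta}a.\tag{6}$$
Here $F^+_{j+1}$ is the probability of $S$ given that $z$ and $j$ other records of its subspace are retained. In particular, $a'\ge(1-\rho)e^{-2\eta}a\ge e^{-\varepsilon}a$. For the other direction, write $R=R_K$ and split the sum in (6) into three groups.

**Case 1: $B\ge2$ and $j<K$.** By (4), $F^+_{j+1}\le RF_j$. These terms contribute at most $\rho Ra\le\eta a/12$.

**Case 2: the remaining $j$ with $j+1\le\eta(c+1)$.** Here $F^+_{j+1}\le e^{2\eta}F_{j+1}$. For $j\ge K$ this was shown above. For $j<K$ we have $B=1$, so a multiset is determined by its size and $F^+_{j+1}=F_{j+1}$. Also,
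$$\rho\,b(j)=(1-\rho)\,\frac{j+1}{c-j}\,b(j+1)\le\frac{\eta}{1-\eta}\,b(j+1).$$
These terms contribute at most $e^{2\eta}\eta a/(1-\eta)$.

**Case 3: the remaining $j$ with $j+1>\eta(c+1)$.** We claim that
$$F^+_{j+1}\le2R^{j+1}f_0+\delta.\tag{7}$$
If $j<K$, then $B=1$. Since $\Phi(i)/i$ is nondecreasing, (4) gives $F^+_{j+1}\le R^{j+1}f_0$.

If $j\ge K$, the crowd passes the test in step 3 with probability at most
$$\exp\big(\eta(c+1)-(j+1)-\Psi(j+1)\big)\le e^{-\Psi(j+1)}.$$
When $\Psi(j+1)=\ln(1/\delta)$, passing contributes at most $\delta$. Otherwise it contributes at most $e^{-\Phi(j+1)}e^{\Phi(j+1)}f_0=f_0$, by (4). Rejection contributes at most $f_0$. This proves (7).

Every $j\ge1$ in this case satisfies $j>\eta c/2$, so $\binom cj\le(2e/\eta)^j$. By (3),
$$b(j)R^j\le(1-\rho)^c\Big(\frac{2e\rho R}{\eta(1-\rho)}\Big)^j\le(1-\rho)^c\,2^{-j}.$$
The final bound also holds for $j=0$. By (5) and (7), these terms contribute at most $4\rho Ra+\delta\le\eta a/3+\delta$.

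Adding the contributions and using $\eta\le1/4$, we obtain
$$a'\le\Big(\frac{e^{2\eta}}{1-\eta}+\frac{5\eta}{12}\Big)a+\delta\le e^{4\eta}a+\delta=e^\varepsilon a+\delta.\qquad∎$$

To optimize the cutoff, define
$$U_K=\begin{cases}n^{1/K},&B=1,\\ Bn/K,&B\ge2,\end{cases}\qquad G=\min_{1\le K\le n}\max\{R_K,U_K\}.\tag{8}$$

**Corollary 1.** *For every profile and $0<\delta\le1/2$, we have $N^*(n)=O\big(nG\ln(1/\delta)/\varepsilon\big)$, with an absolute implied constant.*

*Proof.* Take $\gamma=0.1$ in Theorems 1 and 2. Use $\psi\le1+\ln(1/\delta)$, together with $n^{1/K}\le2n/K$ for $1\le K\le n$. ∎

The choice $K=1$ gives $G\le\max\{e^{\varphi(1)},Bn\}$. For fixed $B$, $\varepsilon$ and $\varphi(1)$, the gain is therefore $O(n\ln(1/\delta))$ even if the only protected users are those who are alone in their subspaces.

## VI. Geometric Differential Privacy for Reward Maximization

In a reward task, candidate outputs can be evaluated on fresh users, so we need not reproduce the output law of $M$. In this section $\varphi(k)=\varepsilon k^\beta$ with $0<\beta\le1$, and $0\le\delta\le(\varepsilon/100)^2$. Put
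$$L=\frac{\ln(1/\delta)}{\varepsilon},\qquad\lambda=\min\{n,\ L^{1/(1+\beta)}\},\qquad\ell=\varepsilon\lambda^{1+\beta}=\min\Big\{\varepsilon n^{1+\beta},\ \ln\frac1\delta\Big\}.$$
For $\theta\in(0,1]$, let $N=4001\,Bn\lambda^\beta/\theta^2$, $N_1=n\lambda^\beta$ and $N_2=N-N_1$.

**Algorithm 2.** Assign each record independently to $D'$ with probability $N_1/N$, and otherwise to $D''$.

1. *Find dense subspaces.* If $\lambda=n$, let $H=\emptyset$. Otherwise let $H$ consist of the subspaces whose count $c$ in $D'$ satisfies $c\ge1$ and $c+\xi\ge2L$, with independent $\xi\sim\mathrm{Lap}_\varepsilon$.
2. *Form a prior.* Let $\pi$ be the law of an artificial dataset in which each record of $H\times[B]$ independently has multiplicity $j\ge0$ with probability $\lambda^j/(1+\lambda)^{j+1}$. Let $Q$ be the output law of $M$ on this random dataset.
3. *Select.* With $\eta=\varepsilon\theta/2$, draw $h$ from $Q$ reweighted by $\exp\big(\eta\sum_{z\in D''}u(h,z)\big)$.

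We make no claim about the running time of step 3.

**Theorem 3.** *Let $M$ be $\varphi$-private and suppose that $\ell\ge1$. Then Algorithm 2 is $(\varepsilon,\delta)$-DP. For all $P$ and $v$, if $\mathbb P[V_P(M(D_n))\ge v]\ge1/2$, then its output on $D_N$ has value at least $v-\theta$ with probability at least $0.7$. In particular,*
$$N^*_\theta(n)\le4001\,B\,n\lambda^\beta/\theta^2.$$

*Proof.* *Privacy.* Step 1 is $\varepsilon$-DP for a record added to a nonempty subspace. It includes a subspace of count one with probability at most $e^{-\varepsilon(2L-1)}\le\delta$. Given $H$, step 3 is $\eta$-DP by Lemma 1. Each record enters only one of the two steps, so the algorithm is $(\varepsilon,\delta)$-DP.

*The prior gives enough mass to good outputs.* Let $\mathcal G=\{h:V_P(h)\ge v\}$ and $W=B\varepsilon n\lambda^\beta$, so that $W\ge\ell\ge1$. Let $D$ be an independent sample of $n$ users, used only in the analysis. Write $D_H$ for its part in $H$ and $k_C$ for its count in subspace $C$. Define
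$$X=\sum_{C\notin H}\Phi(k_C)+\ln\frac1{\pi(D_H)}.$$
By $\varphi$-privacy, every value of $D$ satisfies
$$Q(\mathcal G)\ge\pi(D_H)\,\mathbb P[M(D_H)\in\mathcal G]\ge e^{-X}\,\mathbb P[M(D)\in\mathcal G].\tag{9}$$

We show that $\mathbb EX\le12W$. If $k_C$ has mean $x$, concavity of $\varphi$ gives
$$\mathbb E\Phi(k_C)\le\mathbb E[k_C\varphi(k_C)]=x\,\mathbb E\varphi(k_C+1)\le\varepsilon x(1+x)^\beta.$$
When $\lambda=n$, summing over subspaces gives $\mathbb EX\le2W$.

Suppose now that $\lambda<n$, so that $N_1=nL/\lambda$. The count of $C$ in $D'$ is Poisson with mean $xL/\lambda$. Since $1-e^{-\varepsilon}\ge\varepsilon/2$ and $\varepsilon L\ge1$,
$$\mathbb P[C\notin H]\le\min\{1,\ e^{\varepsilon L(2-x/(2\lambda))}\}\le e^{2-x/(2\lambda)}.$$
We have $(1+x)^\beta\le\lambda^\beta(1+x/\lambda)$, and $(1+y)e^{2-y/2}\le9$ for $y\ge0$. The first term of $X$ thus has mean at most $9W$.

The bound on $\delta$ implies $1+L\le1/\delta$. At most $|D'|/L$ subspaces have count at least $L$, and any other nonempty subspace enters $H$ with probability at most $\delta$. Hence $\mathbb E|H|\le2N_1/L=2n/\lambda$. The second term of $X$ is at most $B|H|\ln(1+\lambda)+|D|/\lambda$. Its mean is at most $3B(n/\lambda)\ln(1/\delta)=3W$, as required.

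By Markov's inequality, $\mathbb E[X\mid H]\le120W$ with probability at least $0.9$. Fix such an $H$. Then $X\le480W$ with probability at least $3/4$ over $D$. By hypothesis, $\mathbb P[M(D)\in\mathcal G\mid D]\ge1/4$ with probability at least $1/3$. Some $D$ has both properties, and (9) gives
$$Q(\mathcal G)\ge e^{-480W}/4.$$

*Selection.* Since $e^{\eta u}-1\le\eta u+\eta^2$, the weight of $h$ has mean at most $\exp(N_2\eta(V_P(h)+\eta))$. With probability at least $0.95$, the outputs of value below $v-\theta$ therefore have total weight at most $20\exp(N_2\eta(v-\theta/2))$.

Let $\bar u(z)$ be the average of $u(h,z)$ under $Q$ conditioned on $\mathcal G$. The sum $\sum_{z\in D''}\bar u(z)$ has mean at least $N_2v$ and variance at most $N_2$. By Chebyshev's inequality it is at least $N_2(v-\theta/4)$ with probability at least $0.95$. Jensen's inequality then bounds the normalizer below by $Q(\mathcal G)\exp(N_2\eta(v-\theta/4))$.

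Finally, $N_2\eta\theta/4\ge500W$. On the events above, an output of value below $v-\theta$ is drawn with probability at most $80e^{-20W}<0.1$. The four failure probabilities sum to less than $0.3$. ∎

## VII. Lower Bounds and Analysis

### A. General Tasks

Our examples share one form. There are $m$ disjoint groups of ten *candidate* records $z_{i,1},\dots,z_{i,10}$. For a hidden $s\in[10]^m$, the law $P_s$ gives mass $q$ to each $z_{i,s_i}$ and no mass to the other candidates. The remaining mass lies on non-candidates and does not depend on $s$. The task is to name a candidate of positive mass.

**Lemma 2.** *If $Nq\le1/(4\varepsilon)$ and $\delta\le1/(30N)$, then every $(\varepsilon,\delta)$-DP mechanism on $N$ users succeeds with probability less than $0.3$ for some $s$.*

*Proof.* Let $M'$ be the mechanism and draw $s$ uniformly. Let $D^{-i}$ be the sample without its copies of $z_{i,s_i}$. The number $j$ of these copies is Poisson with mean $Nq$, and $j$, $s_i$ and $D^{-i}$ are independent. We have
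$$\mathbb Ee^{j\varepsilon}\le e^{(e-1)/4}<1.54,\qquad\mathbb E[je^{j\varepsilon}]=Nqe^\varepsilon\,\mathbb Ee^{j\varepsilon}.$$
By (1),
$$\mathbb P[M'(D_N)=z_{i,s_i}]\le1.54\Big(\tfrac1{10}\,\mathbb P[M'(D^{-i})\in\text{group }i]+eNq\delta\Big).\tag{10}$$

To sum over $i$, we must return from $D^{-i}$ to the common dataset $D_N$. The reverse form of (1) gives, for every event $S$,
$$\mathbb P[M'(D^{-i}+jz)\in S]\ge e^{-j\varepsilon}\,\mathbb P[M'(D^{-i})\in S]-j\delta.$$
Since $\mathbb Ee^{-j\varepsilon}\ge e^{-1/4}$,
$$\mathbb P[M'(D^{-i})\in\text{group }i]\le e^{1/4}\big(\mathbb P[M'(D_N)\in\text{group }i]+Nq\delta\big).$$
The groups are disjoint and $mq\le1$, so these probabilities sum to at most $e^{1/4}(1+1/30)<1.33$.

The additive term in $j$ applications of Definition 1 is $\delta\sum_{r<j}e^{r\varepsilon}\le j\delta e^{(j-1)\varepsilon}$. Hence (10) also holds with $Nq\delta$ in place of $eNq\delta$. Summing this version over $i$ bounds the average success probability by $1.54\,(0.133+1/30)<0.3$. ∎

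**Theorem 4.** *Let $n\ge1000$, let $\varphi$ be any profile, and let $G$ be as in (8).*

*(a) If $B=1$ and $G\ge2000\ln n$, put $N_0=nG/(16000\,\varepsilon\ln n)$.*

*(b) If $B\ge2$ and $G\ge1000B$, put $N_0=nG/(64000\,\varepsilon)$.*

*In either case, $N^*(n)\ge N_0$ whenever $0\le\delta\le1/(30N_0)$.*

*Proof.* In both cases $U_n<G$. Let $k$ be the least index with $U_k<G$. Then $R_k\ge G$ by (8), and $U_{k-1}\ge G$ if $k\ge2$.

(a) Here $e^{\Phi(k)}\ge G^k$ and $G^{k-1}\le n$, so $k\le2\ln n$. Let $m=\lfloor nG/(2000\ln n)\rfloor\ge n$. Use $10m$ subspaces as candidates, with $q=1/m$. By Lemma 2, no $(\varepsilon,\delta)$-DP mechanism solves the task from $N\le N_0$ users.

The $\varphi$-private mechanism gives a subspace of count $j$ the weight $\min\{e^{\Phi(j)},G^k\}$ and draws a subspace accordingly. Lemma 1 shows that it is $\varphi$-private.

Put $x=n/m$, so that $1000k/G\le x\le1$. The number $Y$ of subspaces with count exactly $k$ is binomial with mean $me^{-x}x^k/k!$. Since $k!\le k^{k-1}$,
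$$\mathbb EY\ge\frac me\Big(\frac xk\Big)^k\ge\frac{360\,m}{G^k},\qquad \mathbb EY\ge\frac ne\Big(\frac xk\Big)^{k-1}\ge360.$$
By Chebyshev's inequality, $Y\ge\mathbb EY/2$ with probability at least $89/90$. In that event the correct candidates have total weight at least $180m$, while the incorrect ones have total weight $9m$. The success probability is at least $\frac{89}{90}\cdot\frac{180}{189}>0.9$.

(b) Here $e^{\varphi(k)}\ge G$ and $k-1\le Bn/G$. Use $t=10\lfloor G/(1000B)\rfloor$ subspaces. The candidates are the records with label other than $1$. They form $m=t(B-1)/10$ groups, where $G/4000\le m\le G/1000$.

Let $q=4/(nm)$, and spread the remaining mass evenly over the $t$ records with label $1$. Since $N_0q\le1/(4\varepsilon)$, Lemma 2 again applies for $N\le N_0$.

The mechanism gives a candidate weight $G$ if it occurs in the data and its subspace holds at least $k$ records. Every other candidate has weight $1$. An added record changes weights only if its subspace then holds at least $k$ records, and the factors lie in $[1,G]$. By Lemma 1 the mechanism is $\varphi$-private.

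Some candidate occurs with probability $1-e^{-4}>0.98$. Independently, the number of label-$1$ records in its subspace is Poisson with mean at least $n/(2t)\ge50(k-1)$. This number is at least $k-1$ with probability above $0.97$, trivially for $k=1$ and by Chebyshev's inequality otherwise. A correct candidate then has weight $G$, and the incorrect ones have total weight at most $G/100$. The success probability exceeds $0.9$. ∎

For $B=2$, the task in (b) is to name a subspace in which a niche video has a positive click rate. About four users click, and the mechanism publishes the subspace of one of them. The large gain comes from exposing a user whose context is common and whose click is rare.

### B. Reward Tasks

**Theorem 5.** *There is an absolute constant $\ell_0$ such that, in the setting of Section VI, if $\ell\ge\ell_0$ and $\theta\le0.4$, then $N^*_\theta(n)\ge n\lambda^\beta/640$.*

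*Proof.* Let $t=\lfloor n/\lambda\rfloor$ and $b=\lceil e^{\ell/16}\rceil$. The subspaces are the pairs $(i,w)\in[t]\times[b]$, and only one label is used. For a hidden $s\in[b]^t$, let $P_s$ be uniform on the pairs $(i,s_i)$. An output $h\in[b]^t$ earns the reward $\mathbf 1\{h_i=w\}$ on $(i,w)$. The target value is $0.9$.

Draw each $h_i$ independently, giving $w$ the weight $e^{\Phi(j)}$, where $j$ is the count of $(i,w)$. This is $\varphi$-private by Lemma 1.

The count of $(i,s_i)$ is at least $\lambda/2$ with probability at least $1-4/\lambda$. Its weight is then at least $e^{\ell/8}$, because $\Phi(j)\ge\varepsilon j^{1+\beta}/2$. Since $\lambda\ge\sqrt\ell$, for large $\ell_0$ we get
$$\mathbb P[h_i\ne s_i]\le4/\lambda+be^{-\ell/8}\le0.01.$$
By Markov's inequality, the target is reached with probability at least $0.9$.

Now take an $(\varepsilon,\delta)$-DP mechanism on $N\le n\lambda^\beta/640$ users, and draw $s$ uniformly. The count of $(i,s_i)$ has mean $N/t\le\ell/(320\varepsilon)$. It is therefore at most $\ell/(32\varepsilon)$ with probability at least $0.9$.

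The rest of the sample is independent of $s_i$, and $\delta/\varepsilon\le\sqrt\delta\le e^{-\ell/2}$. By (1),
$$\mathbb P[h_i=s_i]\le0.1+e^{\ell/32}\big(e^{-\ell/16}+e^{-\ell/2}\big)\le0.12$$
for large $\ell_0$. For some $s$, the value thus reaches $1/2$ with probability at most $0.24$. ∎

### C. The Geometric Profile

**Corollary 2.** *Table I holds as $n\to\infty$. Its first two rows give $N^*(n)$, and its last row gives $N^*_\theta(n)$ for any fixed $\theta\in(0,0.4]$.*

*Proof.* *Last row.* Apply Theorems 3 and 5. We have $\lambda=n$ for $\delta=0$, and $\lambda=\Theta((\ln n)^{1/(1+\beta)})$ for $\delta=n^{-a}$.

For the other rows take $\gamma=0.1$ in (2). Note that $\psi=O(n^\beta)$ for every $\delta\ge0$.

*First row.* Choose $K=\lfloor(\ln n/(2\varepsilon))^{1/\beta}\rfloor$. Then $R_K\le\sqrt n$ and $n^{1/K}=O(1)$. Since $\beta<1$, the last term of (2) dominates, which gives the upper bound.

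Every $K\ge(2\ln n/\varepsilon)^{1/\beta}$ has $R_K\ge n^2$. Hence $G=\Theta(n/(\ln n)^{1/\beta})$, and Theorem 4(b) gives the lower bound.

*Second row, $\delta=0$.* Choose $K=\lceil\ln n\rceil$. Then $R_K=n^{o(1)}$ and $n^{1/K}\le e$, so (2) gives $O(n^{1+\beta})$. The lower bound follows from $N^*\ge N^*_\theta$.

*Second row, $\delta=n^{-a}$.* Here $\ln G=\min_K\max\{\Phi(K),\ln n\}/K$. The minimum occurs next to the point where $\Phi(K)$ crosses $\ln n$. Since $\Phi(K)\sim\varepsilon K^{1+\beta}/(1+\beta)$,
$$\ln G=(\kappa+o(1))(\ln n)^{\beta/(1+\beta)}.$$
By Corollary 1 and Theorem 4(a), $N^*(n)$ is within a factor $O(\ln n)$ of $nG$. This factor is absorbed in the $o(1)$ term. ∎

## VIII. Conclusion

For a fixed partition and a batch of i.i.d. users, we have determined the largest saving in data that geometric privacy budgets can provide. For reward maximization at fixed accuracy and fixed small $\delta>0$, the saving does not grow with the number of users. For general tasks it can be nearly a factor of $n$ once records carry a click that the density ignores. The mechanism that attains this factor does so by exposing an individual click. Counting crowds by the whole record lowers the largest gain to order $n^\beta$ under pure privacy, and to $n^{o(1)}$ when $\delta=n^{-3}$.

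Partitions that depend on the data, adaptive interaction, and the sharp dependence on $\theta$ and $B$ in Theorem 3 remain open.
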